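# Statistical Decidability in Linear Poisson Causal Models in the Presence of Arbitrary Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear, non-Gaussian acyclic models (LiNGAMs) without latent variables, causal orientation is *statistically decidable*: it can be learned consistently with a bound on the chance of error at every sample size (Genin and Mayo-Wilson, 2020). Genin (2021) showed that latent confounders destroy this property and asked for plausible assumptions that restore it. This paper gives such assumptions for count data. Suppose that each variable is a Poisson count whose rate is a nonnegative linear function of the other variables plus a hidden baseline. The baselines are exogenous, nonnegative and not identically zero, and their joint law is otherwise arbitrary. We prove that the observational distribution determines the graph, all coefficients and the law of the baselines, and that it does so continuously. Feedback is allowed, provided there are no self-loops and the coefficient matrix has spectral radius at most one. Hence the coefficients have confidence sets that are valid at every sample size and shrink to the truth, and orientation is decidable in acyclic models. No instrument, faithfulness margin, moment condition or bound on the confounding is needed. For acyclic models the sets shrink at rate $n^{-1/2}$ whenever the baselines take finitely many values, although no worst-case rate beats $1/\log n$. With latent mediators, orientation remains decidable if the model is acyclic and the baselines have all exponential moments.

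## 1 Introduction

Shimizu et al. [2006] showed that linear acyclic models with independent, non-Gaussian noise are identified when every variable is observed. With latent variables, the ancestor relation is still identified under faithfulness, but direct edges and effect sizes are not [Hoyer et al., 2008, Salehkaleybar et al., 2020]. Later work learns these models from cumulants [Schkoda et al., 2024, Chen et al., 2025]. Tramontano et al. [2024] allow nonlinear confounding in a known graph, and Pham et al. [2026] resolve certain confounded edges in additive models. Both rely on independences that the graph leaves intact.

Identification does not say whether a conclusion drawn from a finite sample can be trusted. Robins et al. [2003] showed that, under latent confounding, consistent discovery methods need not yield informative, valid confidence sets. Genin and Mayo-Wilson [2020] therefore asked for *decision procedures*: consistent methods that may suspend judgement, but err with probability at most $\alpha$ at each sample size. They found such procedures for unconfounded LiNGAMs. Genin [2021] proved that none exists once confounders are admitted. He called for "Goldilocks" assumptions, strong enough to bound errors but not so strong as to force uniform convergence. His preferred candidate was that no noise term have a Gaussian component, a condition studied further by Genin and Mayo-Wilson [2024].

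A simple example shows what any such assumption must overcome. Let $U_1,U_2,W$ be independent and uniform. The model $X=U_1$, $Y=X+U_2$ is the limit of the faithful models
$$L=U_1,\qquad Y_m=L+U_2,\qquad X_m=L+(Y_m+W)/m,$$
in which $L$ is hidden and the edge is reversed. The shape of the noise plays no role. The trouble is that $X_m$ can be an almost exact copy of a hidden variable. One could forbid this by a numerical lower bound on the noise, but then the bound must be known.

For counts, the standard model already forbids it. Once its causes have fixed its mean, a Poisson variable has no scale parameter left to shrink. We study models of the form
$$X_i\sim\operatorname{Poisson}\Big(H_i+\sum_j B_{ij}X_j\Big),$$
where $B\ge0$ and the hidden vector $H\ge0$ has an arbitrary law in which no coordinate is identically zero. Any number of dependent confounders may act through $H$, nonlinearly and on all variables at once. The vector $H$ also accommodates negative binomial, Poisson-lognormal and zero-inflated background counts.

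The main result is that $B$ and the law of $H$ are continuous functions of the observed distribution. This holds even with non-explosive feedback between distinct variables, whereas cyclic linear non-Gaussian models can be unidentified with no confounding at all [Lacerda et al., 2008]. Table 1 sums up the acyclic case.

**Table 1: Causal discovery in acyclic linear models**

| | LiNGAM, unconfounded | LiNGAM, confounded | Linear Poisson, confounded |
|---|---|---|---|
| Orientation, faithfulness assumed | decidable | decidable only in the limit | decidable |
| Orientation, faithfulness not assumed | decidable | not identified | decidable |
| Coefficients | identified | not identified | continuously identified |

The last column is proved here. Since $B\geq0$, directed paths cannot cancel each other, but confounding may offset them.

The closest earlier work on counts assumes that there is no confounding. Park and Raskutti [2015] identify Poisson graphs by overdispersion. Qiao et al. [2023] and Xiang et al. [2024] study the identifiability of Poisson branching models, the latter through generating functions. Achab et al. [2018] estimate the branching matrix of a Hawkes process with constant baselines from integrated cumulants. Telling causation from random baselines is the old problem of true and false contagion [Feller, 1943, Bates and Neyman, 1952]. The idea that noise of a known form can stand in for randomization appears, for regression discontinuity designs, in Eckles et al. [2025].

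## 2 Technical Preliminaries

Let $\mathcal M$ be a class of models, each generating a law $P_M$ on $\mathbb R^p$. We observe $n$ i.i.d. draws with empirical law $\hat P_n$. Write $\Rightarrow$ for weak convergence. It is metrized by
$$\operatorname{dist}(P,P')^2=\int|\varphi_P-\varphi_{P'}|^2\,d\gamma,$$
where $\varphi_P$ is the characteristic function and $\gamma$ is the standard Gaussian measure. We have $\mathbb E\operatorname{dist}(\hat P_n,P)^2\le1/n$. For laws on $\mathbb N^p$, Parseval's identity gives $\|P-P'\|_{\ell^2}\le C_p\operatorname{dist}(P,P')$.

A **question** is a finite family of disjoint subsets of $\mathcal M$, called answers. A method outputs an answer or suspends judgement. The question is **statistically decidable** if for each $\alpha>0$ there is a method such that:

1. for every $M\in\mathcal M$ and every $n$, a false answer is output with probability at most $\alpha$;
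2. if $M$ belongs to an answer, that answer is output with probability tending to one.

A hypothesis $\mathcal A$ is **verifiable** if $\{\mathcal A\}$ is decidable. A question is **uniformly decidable** if the convergence in (2) can be made uniform in $M$.

Let $\theta$ map $\mathcal M$ to a metric space. Say that $\theta$ is **continuously identified** if $P_{M_k}\Rightarrow P_M$ implies $\theta(M_k)\to\theta(M)$. Confidence sets $C_n$ are **honest** if they contain $\theta(M)$ with probability at least $1-\alpha$ for all $M$ and $n$. They are **consistent** if, for each $M$, their radius about $\theta(M)$ tends to zero in probability. The following is a version of the principle that open hypotheses are verifiable [Genin and Kelly, 2017].

**Lemma 2.1.** *Suppose that $\theta$ is continuously identified. Then the sets*
$$C_n=\{\theta(M'):M'\in\mathcal M,\ \operatorname{dist}(P_{M'},\hat P_n)\le(\alpha n)^{-1/2}\}\tag{1}$$
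*are honest and consistent. Every question whose answers are preimages of open sets under $\theta$ is decidable.*

*Proof of Lemma 2.1.* Honesty follows from Markov's inequality. Every $M'$ admitted in (1) satisfies
$$\operatorname{dist}(P_{M'},P_M)\le(\alpha n)^{-1/2}+\operatorname{dist}(\hat P_n,P_M)=O_P(n^{-1/2}),\tag{2}$$
which gives consistency.

For an answer $\mathcal A$, let $D_{\mathcal A}(P)$ be the distance from $P$ to $\{P_{M'}:M'\notin\mathcal A\}$. Choose $r_n$ between $\alpha^{-1/2}n^{-1/4}$ and twice that number. Output $\mathcal A$ if it is the only answer with $D_{\mathcal A}(\hat P_n)>r_n$. A false answer satisfies this inequality only if $\operatorname{dist}(\hat P_n,P_M)>r_n$, which has probability at most $\alpha/\sqrt n$. A true answer has $D_{\mathcal A}(P_M)>0$ by continuity, so it satisfies the inequality with probability tending to one. ∎

For all but countably many choices of $r_n$, the decision regions have Lebesgue-null boundaries, as Genin [2021] requires. We also need a classical fact about Laplace transforms.

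**Lemma 2.2.** *Let $\sigma$ be a finite signed measure on $[0,\infty)$. If $\int e^{ty}\sigma(dy)=O(e^{-\delta|t|})$ as $t\to-\infty$, then $\sigma$ vanishes on $[0,\delta)$.*

*Proof of Lemma 2.2.* If $\ell\in(0,\delta)$ is not an atom of $\sigma$, then
$$\sigma[0,\ell]=\lim_{m\to\infty}\int\big(1-e^{-e^{m(\ell-y)}}\big)\sigma(dy)=\lim_{m\to\infty}\sum_{k\ge1}\frac{(-1)^{k-1}e^{km\ell}}{k!}\int e^{-kmy}\sigma(dy)=0.\qquad∎$$

## 3 Linear Poisson Causal Models

A **linear Poisson model** in $p$ variables is a pair $M=(B,H)$ such that:

1. $B$ is a nonnegative $p\times p$ matrix with zero diagonal and spectral radius at most one;
2. $H$ is a random vector in $[0,\infty)^p$ with $\Pr(H_j>0)>0$ for each $j$.

We do not distinguish between vectors $H$ with the same law. Let $N_1,\dots,N_p$ be unit-rate Poisson processes, independent of each other and of $H$. The observed vector $X$ is the least solution in $\mathbb N^p$ of the structural equations
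$$X_i=N_i\Big(H_i+\sum_jB_{ij}X_j\Big),\qquad i=1,\dots,p.\tag{3}$$

Write $j\to i$ if $B_{ij}>0$, and $j\rightsquigarrow i$ if there is a directed path from $j$ to $i$. If the graph is acyclic, the spectral condition is automatic. In that case (3) says that $X_i$ is Poisson with the displayed rate, given $H$ and the earlier variables. The hidden variables summarized by $H$ are not affected by $X$. Hidden mediators are treated in Section 6.

To solve (3), iterate it from $X=0$. Each step reads fresh intervals of the Poisson processes, so the increments form a multitype branching process. There are $\operatorname{Poisson}(H_i)$ founders of type $i$, and each individual of type $j$ has $\operatorname{Poisson}(B_{ij})$ children of type $i$. The vector $X$ counts all individuals, as in the cluster representation of Hawkes and Oakes [1974].

The offspring generating function is
$$f_j(q)=\exp\Big(\sum_iB_{ij}(q_i-1)\Big).$$
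Its iterates $f^{m}(0)$ increase to the vector $\mathbf 1-u$ of extinction probabilities. Wherever $u_j>0$, we have $u_j=1-e^{-(B^\top u)_j}<(B^\top u)_j$. So $u\ne0$ would give $B^\top u\ge(1+\epsilon)u$ for some $\epsilon>0$, contradicting the spectral condition. Therefore
$$f^{m}(0)\to\mathbf 1,\tag{4}$$
and $X$ is almost surely finite.

Let $w_j(s)$ be the generating function of the family of one individual of type $j$, itself included. Conditioning on the first generation gives the standard formulas [Good, 1960]
$$w_j=s_j\exp\Big(\sum_iB_{ij}(w_i-1)\Big),\qquad G(s):=\mathbb E\prod_is_i^{X_i}=\mathbb E\,e^{H\cdot(w(s)-\mathbf 1)},\tag{5}$$
valid on the unit polydisc. Put $c_j=\sum_iB_{ij}$ and $|H|=\sum_iH_i$. For the $j$th unit vector $\mathbf e_j$,
$$P_M(\mathbf e_j)=e^{-c_j}\,\mathbb E\big[H_je^{-|H|}\big].\tag{6}$$
So the positivity required in condition 2 is a property of the observed law.

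## 4 Causal Identifiability

Setting all but two arguments of $G$ to zero leaves a Laplace transform, composed with a change of variables that depends on $B$. The following lemma shows that this change of variables cannot be absorbed into the transform. The idea is that an edge lets $G$ be continued to an exponentially large region, and a model with a weaker edge cannot match the continuation.

**Lemma 4.1.** *Let $\mu,\mu'$ be positive measures on $[0,\infty)^2$ under which $e^{x+y}$ has integral at most one. Put $L(u,v)=\int e^{ux+vy}d\mu$, and define $L'$ likewise. Let $a,b,a',b'\ge0$. Suppose that one function $g$ satisfies*
$$g(ue^{-bv},ve^{-au})=L(u,v),\qquad g(ue^{-b'v},ve^{-a'u})=L'(u,v)$$
*near the origin of $\mathbb C^2$. If $\mu'(x>0)>0$, then $b\le b'$.*

*Proof of Lemma 4.1.* Both transforms are holomorphic and bounded by one on $\{\operatorname{Re}u<1,\operatorname{Re}v<1\}$. Suppose for a contradiction that $b>b'$, and put $\delta=(b-b')/2$.

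*Step 1: continuing $g$.* For real $t<0$, let
$$\eta_t=\frac1{(2+a+2ab)(1+|t|)},\qquad R_t=\eta_te^{b|t|-1}.$$
If $|u|\le\eta_t$, then $|u|\le\frac12$, $|au|\le1$ and $|bt(e^{au}-1)|\le2ab|t|\eta_t\le1$. Hence, for complex $s$ with $|s|<R_t$,
$$|s\exp(bte^{au})|\le|s|e^{1-b|t|}<\eta_t.$$
By Rouché's theorem, the equation $u=s\exp(bte^{au})$ has exactly one root $u(s,t)$ in $|u|<\eta_t$, and it is simple. By the implicit function theorem, this root is real-analytic in $(s,t)$ and holomorphic in $s$. Put $v=te^{au}$, which has negative real part. Then
$$\tilde g(s,t)=L(u,v),\qquad t<0,\ |s|<R_t,$$
has the same regularity, and $|\tilde g|\le1$. Since $(ue^{-bv},ve^{-au})=(s,t)$, $|u|\le e|s|$ and $|v|\le e|t|$, we have $\tilde g=g$ near the origin.

*Step 2: continuing the second identity.* Let $\rho_t=R_te^{-b'|t|}$. Then $\rho_t\ge e^{\delta|t|}$ for large $|t|$. On the connected open set $\{t<0,\ 0<r<\rho_t\}$, both sides of
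$$L'(-r,te^{-a'r})=\tilde g\big(-r\exp(b'|t|e^{-a'r}),\,t\big)\tag{7}$$
are defined and real-analytic. They agree near the origin by hypothesis, so they agree throughout.

*Step 3: the case $a'=0$.* By (7), the function $z\mapsto L'(z,t)$ has the same Taylor series at zero as $z\mapsto\tilde g(ze^{b'|t|},t)$. The latter is bounded by one on $|z|<\rho_t$. For large $|t|$, Cauchy's estimate gives
$$\int x^ke^{ty}\,d\mu'\le k!\,e^{-k\delta|t|}.$$
Choose $K$ with $\mu'(x>0,\,y\le K)>0$, and fix $k>K/\delta$. The left side is at least a positive constant times $e^{-K|t|}$. Letting $t\to-\infty$ gives a contradiction.

*Step 4: the case $a'>0$.* Schwarz's lemma gives $|\tilde g(s,t)-\tilde g(0,t)|\le2|s|/R_t$. Letting $r\to0$ in (7) gives $\tilde g(0,t)=L'(0,t)$. So for each fixed $r>0$ and all large $|t|$,
$$|L'(-r,te^{-a'r})-L'(0,t)|\le2re^{-\delta|t|}.$$
As a function of $t$, this difference is the Laplace transform of a finite signed measure. By Lemma 2.2,
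$$\int_{\{y\le\ell e^{a'r}\}}e^{-rx}\,d\mu'=\mu'(y\le\ell)\qquad\text{for all }r>0,\ 0<\ell<\delta.\tag{8}$$
Letting $r\to\infty$ shows that the right side equals $\mu'(x=0)$ for every such $\ell$.

Now fix $K>0$ and take $\ell=Ke^{-a'r}$ in (8). It follows that $\int_{\{y\le K\}}e^{-rx}d\mu'$ is constant for large $r$. Hence $\mu'(x>0,\,y\le K)=0$. Since $K$ was arbitrary, $\mu'(x>0)=0$, a contradiction. ∎

**Theorem 4.2.** *If linear Poisson models $M,M'$ satisfy $P_M=P_{M'}$, then $M=M'$.*

*Proof of Theorem 4.2.* Fix $i\ne j$. In (5), set $s_j=s$, $s_i=t$ and all other arguments to zero, and call the resulting function $g(s,t)$. Then $w_l=0$ for $l\ne i,j$. Put
$$u=e^{c_j}w_j,\quad v=e^{c_i}w_i,\quad b=B_{ij}e^{-c_i},\quad a=B_{ji}e^{-c_j}.$$
Since $B$ has zero diagonal, (5) becomes $s=ue^{-bv}$ and $t=ve^{-au}$. This change of variables is invertible near the origin. Moreover, $g(s,t)=\int e^{ux+vy}d\mu$, where $\mu$ is the law of $(e^{-c_j}H_j,e^{-c_i}H_i)$ weighted by $e^{-|H|}$. We have $\int e^{x+y}d\mu\le1$ and $\mu(x>0)>0$.

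The same holds for $M'$, with the same $g$. Applying Lemma 4.1 in both directions gives
$$B_{ij}e^{-c_i}=B'_{ij}e^{-c_i'}\qquad\text{for all }i,j.$$

Let $q_i=e^{c'_i-c_i}$, so that $B'_{ij}=q_iB_{ij}$. Summing over $i$ gives $\log q_j=\sum_iB_{ij}(q_i-1)$, that is, $q=f(q)$. Since $f$ is monotone and $q\ge0$, (4) gives $q\ge\mathbf 1$. Exchanging the models gives $q\le\mathbf 1$. So $B=B'$.

The two models now share the map $s\mapsto w(s)$, which is invertible near zero. By (5), the Laplace transforms of $H$ and $H'$ agree on an open set, so their laws agree. ∎

In particular, the observational law determines the outcome of every intervention on (3).

## 5 The Topology of Arbitrary Confounding

In the example of the introduction, the reversed models converge to a model in which $X$ has no noise of its own. That limit lies outside the class in which orientation is identified. Linear Poisson models cannot escape their class in this way.

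**Theorem 5.1.** *Let $M_k=(B_k,H_k)$ be linear Poisson models with $P_{M_k}\Rightarrow P$, where $P(\mathbf e_j)>0$ for all $j$. Then $P=P_M$ for a unique linear Poisson model $M=(B,H)$, and $B_k\to B$ and $H_k\Rightarrow H$. In particular, the model is continuously identified.*

*Proof of Theorem 5.1.* The laws $P_{M_k}$ are tight. Since $X_i\ge N_i(H_i)$ in every model, the $H_k$ are tight.

Under $M_k$ there is a founder of type $j$ with probability at least $P_{M_k}(\mathbf e_j)$. Counting the children of one such founder gives
$$P_{M_k}(X_i>m)\ge P_{M_k}(\mathbf e_j)\,\Pr\big(\operatorname{Poisson}((B_k)_{ij})>m\big).$$
The first factor tends to $P(\mathbf e_j)>0$. So tightness forces the $B_k$ to be bounded.

Every subsequence therefore has a further subsequence along which $(B_k,H_k)$ converges to some $(B,H)$. Condition 1 passes to the limit. The probability that $X=x$ given $H=h$ is a finite sum, over generation histories, of products of Poisson probabilities. It is thus bounded and continuous in $(B,h)$. Hence $(B,H)$ generates $P$, and condition 2 follows from (6). By Theorem 4.2, all these subsequential limits coincide. ∎

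## 6 Latent Mediators and Signed Effects

If an effect passes through hidden counts, each unit of the cause has a random effect on the outcome. A **cascade model** for a pair $(X,Y)$ has the form
$$X\mid(\lambda,V)\sim\operatorname{Poisson}(\lambda),\qquad Y=V+\xi_1+\dots+\xi_X.$$
Here $(\lambda,V)$ has an arbitrary law on $[0,\infty)\times\mathbb R$ with $\Pr(\lambda>0)>0$. The $\xi_m$ are i.i.d. with a law $Q$ on $\mathbb R$, and they are independent of $(\lambda,V,X)$. Call $Q$ the **unit effect**.

The outcome need not be a count. If $Q$ is the point mass $\delta_b$, we obtain the ordinary linear equation $Y=bX+V$, with a confounded error and a coefficient of either sign.

**Theorem 6.1.** *Suppose that cascade models with unit effects $Q,Q'$ generate the same law. Then $Q=Q'$ in each of the following cases:*

*(a) $\mathbb Ee^{\tau Y}<\infty$ for all real $\tau$;*

*(b) $Q,Q'$ are point masses and $\mathbb Ee^{\tau_0Y}<\infty$ for some $\tau_0\ne0$.*

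*Proof of Theorem 6.1.* In case (a), let $S=\mathbb C$. In case (b), let $S$ be the strip in which $\operatorname{Re}\tau$ lies strictly between $0$ and $\tau_0$. Let $\psi_1,\psi_2$ be the moment generating functions of $Q,Q'$. They are finite on $S$ because $\Pr(X=1)>0$.

Suppose that $Q\ne Q'$. Then $\psi_1(\tau)/\psi_2(\tau)$ is a negative real number for uncountably many $\tau\in S$. In case (a) this follows from Picard's theorem, since the ratio is a nonconstant meromorphic function. In case (b) the ratio is $e^{(b-b')\tau}$. Fix such a $\tau$, avoiding the countably many zeros of $\psi_2$.

For $|s|<1$, the first model gives
$$\mathbb E[s^Xe^{\tau Y}]=\mathbb E\exp\big(\tau V+\lambda(s\psi_1(\tau)-1)\big).$$
On the half-plane $\operatorname{Re}(s\psi_1(\tau))<\psi_1(\operatorname{Re}\tau)$, the right side is holomorphic in $s$ and bounded by $\mathbb Ee^{Y\operatorname{Re}\tau}$. The second model likewise gives a bounded extension to $\operatorname{Re}(s\psi_2(\tau))<\psi_2(\operatorname{Re}\tau)$.

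These half-planes face in opposite directions. They cover $\mathbb C$ and meet in a strip containing the open unit disc. By Liouville's theorem, $\mathbb E[s^Xe^{\tau Y}]$ is constant in $s$.

Thus $\mathbb E[e^{\tau Y};X=1]=0$ for uncountably many $\tau\in S$. But this function of $\tau$ is holomorphic on $S$ and positive at real points, a contradiction. ∎

**Lemma 6.2.** *Let cascade models with unit effects $Q_k$ generate laws converging weakly to that of a cascade model with unit effect $Q$. Suppose that the limit satisfies (a), or that all the unit effects are point masses and the limit satisfies the moment condition in (b). Then $Q_k\Rightarrow Q$.*

*Proof of Lemma 6.2.* The $\lambda_k$ are tight because the $X_k$ are. Considering the events $X_k=0$ and $X_k=1$ gives
$$\Pr(|Y_k|>R)\ge e^{-K}\Pr(|V_k|>R,\ \lambda_k\le K),$$
$$\Pr(|Y_k|>R)\ge\Pr(X_k=1,\ |V_k|\le R)\;Q_k(|\xi|>2R).$$
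The first inequality shows that the $V_k$ are tight. Since $\Pr(X_k=1)$ has a positive limit, the second shows that the $Q_k$ are tight. The joint characteristic function of $(X_k,Y_k)$ at $(\sigma,\tau)$ is
$$\mathbb E\exp\big(i\tau V_k+\lambda_k(e^{i\sigma}\varphi_{Q_k}(\tau)-1)\big).$$
So every subsequential limit of the models is a cascade model for the limiting law. By Theorem 6.1, its unit effect is $Q$. ∎

**Corollary 6.3.** *Consider acyclic linear Poisson models in any number $d\ge p$ of variables, of which only the first $p$ are observed. Assume that $\mathbb Ee^{\tau|H|}<\infty$ for all $\tau$. For observed $i\neq j$, the pair $(X_j,X_i)$ follows a cascade model whose unit effect $Q_{ij}$ is continuously identified. Its mean is the total effect $((I-B)^{-1})_{ij}$, and $j\rightsquigarrow i$ iff $Q_{ij}\ne\delta_0$.*

*Proof of Corollary 6.3.* In the branching process, condition on $H$ and on all individuals that are neither of type $j$ nor descended from type $j$. Let $V$ count those of type $i$. By acyclicity, no individual of type $j$ descends from another, so $X_j$ is conditionally Poisson. Each individual of type $j$ has an independent number of descendants of type $i$. The law $Q_{ij}$ of this number has the stated mean, and it differs from $\delta_0$ exactly when $j\rightsquigarrow i$.

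By acyclicity, (5) holds with finite $w(s)$ for all positive $s$. So $X_i$ has all exponential moments, and Lemma 6.2 applies. ∎

No single exponential moment can replace condition (a). The classical ambiguity between true and false contagion shows this. Let $\lambda$ be exponential with mean $m$, and let $V,\xi_1,\xi_2,\dots$ be geometric on $\mathbb N$ with mean $m$, all independent. Then
$$\mathbb E[s^Xt^Y]=\frac1{1+m(1-s)+m(1+m)(1-t)}.$$
This is also the generating function of conditionally independent Poisson variables with rates $\lambda$ and $(1+m)\lambda$, for which the unit effect is $\delta_0$. Any prescribed exponential moment is finite when $m$ is small.

## 7 Rates of Convergence

We return to the models of Section 3. If the baselines take finitely many values, and in particular if there is no confounding, guarding against arbitrary confounders costs nothing in rate. The proof uses nonnegative polynomials that vanish on the support of $H$, as in the moment theory of mixtures [Lindsay, 1989].

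**Theorem 7.1.** *Let $M=(B,H)$ be an acyclic linear Poisson model in which $H$ takes finitely many values. There are $C,\epsilon>0$, depending on $M$, such that every acyclic linear Poisson model $M'$ with $\operatorname{dist}(P_{M'},P_M)\le\epsilon$ satisfies*
$$\|B'-B\|\le C\operatorname{dist}(P_{M'},P_M).$$

*Proof of Theorem 7.1.* Otherwise there are acyclic $M_k$ with $\epsilon_k=\operatorname{dist}(P_{M_k},P_M)\to0$ and $\epsilon_k/t_k\to0$, where $t_k=\|B_k-B\|>0$. By Theorem 5.1, $t_k\to0$. After passing to a subsequence and relabelling, all $B_k$ and $B$ are strictly lower triangular, and $(B_k-B)/t_k\to\Delta\ne0$.

Put $\Phi_B(w)_j=w_j\exp(-\sum_iB_{ij}(w_i-1))$. By triangularity, $\Phi_B$ is a holomorphic bijection of $\mathbb C^p$, and its inverse extends the map $w(s)$ of (5). Put $\Lambda(w)=\mathbb Ee^{H\cdot(w-\mathbf 1)}$, and define $\Lambda_k$ likewise.

Fix $\eta\in(0,1)$ and let $w^0=\Phi_B^{-1}(\eta\mathbf 1)\in(0,1)^p$. On compact subsets of the open polydisc, the generating functions of $M_k$ and $M$ differ by $O(\epsilon_k)$, by Cauchy–Schwarz. So (5) gives
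$$\Lambda_k(w)=\Lambda\big(\Phi_B^{-1}(\Phi_{B_k}(w))\big)+O(\epsilon_k),$$
uniformly on a complex neighbourhood of $w^0$.

Implicit differentiation gives $\Phi_B^{-1}(\Phi_{B_k}(w))=w-t_kD(w)+o(t_k)$, where
$$D_j(w)=w_j\sum_{i>j}\big[\Delta_{ij}(w_i-1)+B_{ij}D_i(w)\big].\tag{9}$$
By downward induction, $D_j$ is a polynomial in $w_j,\dots,w_p$ of degree at most one in each variable. Writing $\pi_h=\Pr(H=h)$, we obtain
$$\frac{\Lambda_k(w)-\Lambda(w)}{t_k}\longrightarrow-\sum_h\pi_h\,e^{h\cdot(w-\mathbf 1)}\,h\cdot D(w).\tag{10}$$
The convergence is uniform near $w^0$, so all derivatives converge there too.

Fix an atom $h$ and a vector $\ell\in\mathbb R^p$. Choose a real polynomial $\chi$ such that $\chi-1$ vanishes to order $p+1$ at $h$, and $\chi$ vanishes to that order at the other atoms. Let
$$q(y)=(\ell\cdot(y-h))^2\chi(y)^2.$$
This polynomial is nonnegative and vanishes at every atom. Therefore
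$$q(\partial)(\Lambda_k-\Lambda)(w^0)=\mathbb E\big[q(H_k)e^{H_k\cdot(w^0-\mathbf 1)}\big]\ge0.$$

For an atom $h'$ and a polynomial $R$ of degree at most $p$, we have $q(\partial)[e^{h'\cdot w}R]=e^{h'\cdot w}q(h'+\partial)R$. This is zero if $h'\ne h$, and it is $e^{h\cdot w}(\ell\cdot\partial)^2R$ if $h'=h$. So (10) shows that the Hessian of $h\cdot D$ at $w^0$ is negative semidefinite. Its diagonal is zero, and hence the whole Hessian is zero.

Let $\eta\to1$ and average over $h$. Then the Hessian of $\mathbb E[H]\cdot D$ vanishes at $\mathbf 1$. Put $z=w-\mathbf 1$, $\Gamma=\Delta(I-B)^{-1}$ and $m=(I-B)^{-1}\mathbb E[H]$. By (9), the linear part of $D$ in $z$ is $\Gamma^\top z$, and its quadratic part is $(I-B^\top)^{-1}\operatorname{diag}(z)\Gamma^\top z$. So the quadratic part of $\mathbb E[H]\cdot D$ is
$$\sum_{i>j}m_j\Gamma_{ij}z_iz_j.$$
Every $m_j$ is positive and $\Gamma$ is strictly lower triangular. Thus $\Gamma=0$ and $\Delta=0$, a contradiction. ∎

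The worst case is much slower, even with bounded baselines.

**Theorem 7.2.** *For each $\delta\in(0,1]$ there are two linear Poisson models in two variables, with baselines bounded by $e$, such that one has no edge and the other has the single edge $B_{21}=\delta$. Their laws are within $Ce^{-1/(2\delta)}$ in total variation, where $C$ is an absolute constant.*

*Proof of Theorem 7.2.* Let $Z,Z'$ be independent centred Gaussians of variance $\delta$. For the model with an edge, take $H=(e^Z,1+Z')$, restricted to $|Z|,|Z'|\le1$. For the other, take $H=(e^Z,1+Z)$, restricted to $|Z|\le1$. In both cases, weight the law by $\exp(e^Z)$ and normalize. The normalizing constants are at least $1/4$.

It suffices to compare the joint laws of $X_1$ and the rate of $X_2$. Before normalization, they give $\{x\}\times A$ the masses
$$\frac1{x!}\mathbb E\big[e^{xZ};\,|Z|,|Z'|\le1,\ 1+Z'+\delta x\in A\big]\quad\text{and}\quad\frac1{x!}\mathbb E\big[e^{xZ};\,|Z|\le1,\ 1+Z\in A\big].$$
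Dropping the restriction on $Z'$ adds total mass at most $2e^ee^{-1/(2\delta)}$. If the restriction on $Z$ is dropped too, the two expressions are equal, since the weight $e^{xZ}$ shifts the mean of $Z$ by $\delta x$. For each $x$, the remaining difference therefore has total variation at most
$$\frac2{x!}\min\big\{\mathbb E[e^{xZ};|Z|>1],\ \mathbb E[e^{xZ};|Z|\le1]\big\}.$$

The inequality $xZ\le x+(Z-1)/\delta$ holds on $\{Z>1\}$ when $x\le1/\delta$, and on $\{Z\le1\}$ when $x\ge1/\delta$. Also $\mathbb E[e^{xZ};Z<-1]\le e^{-1/(2\delta)}$. So the minimum is at most $2e^{x-1/(2\delta)}$. Summing over $x$ and normalizing proves the claim. ∎

## 8 Main Result and Discussion

For distinct observed variables $i,j$, the **orientation question** has the two answers $j\rightsquigarrow i$ and $i\rightsquigarrow j$.

**Theorem 8.1.**

1. *Among all linear Poisson models in $p$ variables, $B$ and the law of $H$ are identified and have honest, consistent confidence sets. The hypotheses $j\to i$ and $j\rightsquigarrow i$ are verifiable.*
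2. *Among the acyclic models, orientation is statistically decidable but not uniformly decidable.*
3. *Among the acyclic models, the sets (1) for $B$ have radius $O_P(n^{-1/2})$ whenever $H$ takes finitely many values. For $p\ge2$, no estimator of $B$ has error $o_P(1/\log n)$ uniformly over these acyclic models, even if the baselines are bounded by $e$.*
4. *In acyclic models with any number of unobserved count variables, whose baselines have all exponential moments, total effects between observed variables are identified and orientation is statistically decidable.*

*Proof of Theorem 8.1.* Edges and directed paths are open conditions on $B$. So part 1 and the decidability in part 2 follow from Theorem 5.1 and Lemma 2.1. To see that uniform decidability fails, take $H$ constant and a single edge, in either direction, whose coefficient tends to zero. Both sequences of laws converge in total variation to the same limit.

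The upper bound in part 3 follows from (2) and Theorem 7.1. For the lower bound, take $\delta=1/(4\log n)$ in Theorem 7.2, adding independent variables if $p>2$. The two laws of the sample are then within $C/n$ in total variation. Part 4 follows from Corollary 6.3 and Lemma 2.1, since $Q_{ij}\ne\delta_0$ is an open condition. ∎

The error bounds in parts 2 and 4 also hold when neither variable causes the other. The absence of causation cannot itself be verified, because effects may be arbitrarily small. The same is true of unconfounded LiNGAMs.

The guarantee in part 4 can be made to survive a failure of linearity. Lemma 6.2 places no tail condition on the approximating models. So the hypothesis $j\rightsquigarrow i$ can be tested against all cascade models with $Q=\delta_0$. These include every acyclic model, however nonlinear, in which $X_j$ is a Poisson count given its observed and hidden non-descendants, and $X_i$ is one of them.

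Identification itself does depend on the form of the model. Self-loops cannot be allowed: a single self-exciting count has a generalized Poisson law, which is a Poisson mixture [Joe and Zhu, 2005]. Nor can log-linear rates replace linear ones. In the auto-Poisson law $P(x,y)\propto q^{xy}/(x!\,y!)$ of Besag [1974], with $0<q<1$, both conditionals are log-linear Poisson and both marginals are Poisson mixtures. Either orientation then fits.

Theorem 8.1 does not make confounded LiNGAMs decidable. It answers Genin's question with a different linear model, whose substantive premise is that each count retains private Poisson variation once its causes are fixed. That premise involves no unknown threshold, and it gives error control without uniform convergence. The exact worst-case rate, the efficient computation of the sets (1), and the treatment of under-reported counts remain open.
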